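# On Weighted Sketches for Adversarial Crowdsourcing: Optimal Load in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** A manager wants the best $\beta$-fraction of $m$ items, up to error $\varepsilon$, from $n$ raters of whom only an $\alpha$-fraction are reliable. For $m=n$, Steinhardt, Valiant and Charikar used $O(1/(\alpha^3\beta\varepsilon^4))$ ratings per rater. They asked for the right dependence on the parameters and whether adaptivity helps. We treat each rater's answers as a sketch that meets a Johnson–Lindenstrauss error bound in one adaptively chosen norm. If questions may be repeated, this gives a polynomial-time protocol with $\tilde O(1/(\alpha\varepsilon^2))$ ratings per rater, which is optimal up to logarithms. If nobody rates an item twice, $O(1/(\alpha\beta\varepsilon^2))$ ratings suffice in polynomial time, and the exponent of $\alpha\beta$ is optimal under the planted clique conjecture. For fixed parameters this barrier disappears: $\tilde O(1/(\min(\alpha,\beta)\varepsilon^2))$ ratings suffice in time polynomial in $n$.

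## 1 Introduction

Curating a large dataset requires ratings from people whose honesty cannot be checked. Steinhardt, Valiant and Charikar [1] formalized the task as finding a set $Z$ of $b=\beta m$ items with small regret
$$
\operatorname{reg}(Z)=\frac1b\Big(\sum_{j\in Z^*}r_j-\sum_{j\in Z}r_j\Big). \tag{1}
$$
Here $r\in[0,1]^m$ holds the unknown qualities and $Z^*$ is the set of the $b$ best items. At least $\alpha n$ of the $n$ raters are reliable, and the others may collude. Each rater gives at most $k$ ratings, called the *load*. The manager gives $k_0$ trusted ratings.

For $m\ge n$, the semidefinite program of [1] reaches regret $\varepsilon$ with $k=O(m/(n\alpha^3\beta\varepsilon^4))$ and $k_0=\tilde O(1/(\beta\varepsilon^2))$. We know of no better published bound for this problem. Section 6 of [1] asks for the right dependence on $\alpha,\beta,\varepsilon$, and whether adaptive queries reduce the work. For $m=n$ it suggests
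$$
k=\Theta\Big(\frac{\log(1/\alpha)}{\min(\alpha,\beta)\,\varepsilon^2}\Big). \tag{2}
$$

Related work covers semi-verified learning [2], PAC learning from adversarial crowds [3], and binary items with very many raters [4]. Christiano [5] gives collaborative learning algorithms that tolerate a dishonest majority. They keep a weight for every hypothesis, which here would mean $\binom mb$ weights. Our question is what load an *efficient* protocol needs.

Our starting point is the method of Shestakov, Aletov and Beznosikov [6] for Byzantine-robust optimization. It draws a fresh sketch in every round, requires concentration only for honest messages, and scores proposals by inner products with a trusted reference. Their paper also explains why a Johnson–Lindenstrauss (JL) matrix is preferable to coordinate sampling, which distorts sparse vectors. For a Gaussian JL matrix $S$ with $\kappa$ rows and any $Q\succeq0$,
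$$
\mathbb E\|S^\top Sh-h\|_Q^2\le\frac{2\|h\|^2}{\kappa}\operatorname{tr}Q,\qquad \|v\|_Q^2:=v^\top Qv. \tag{3}
$$
Uniform coordinate sampling gives $m$ in place of $\|h\|^2$. For the indicator of the best items, this loses a factor $1/\beta$.

However, a rater can report only coordinates. We recover (3) nonetheless, because our protocol needs it for just one matrix $Q$, which is known before the sketch is drawn.

**Our contributions.** For $m=n$, we prove the following.

- If questions may be repeated, as the independence assumption of [1] permits, the optimal load is $\tilde\Theta(1/(\alpha\varepsilon^2))$ and is attained in polynomial time (Theorems 2 and 4). For $\beta\ll\alpha$ this is far below (2).
- Without repetition, load $O(1/(\alpha\beta\varepsilon^2))$ suffices in polynomial time. Improving the exponent of $\alpha\beta$ is as hard as planted clique (Theorems 1 and 5).
- Without repetition and with unbiased raters, (2) is attained up to logarithms in time polynomial in $n$, for all fixed $\alpha,\beta,\varepsilon$ (Theorem 3).

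The manager's work is $\tilde O(1/(\beta\varepsilon^2))$ throughout.

## 2 Proposed Algorithm

### 2.1 Notation

Let $\varepsilon\in(0,1/2]$. The notation $\tilde O$ hides powers of $\log(2/(\alpha\beta\varepsilon))$ and no other dependence on $n$ or $m$. In the analysis, items are numbered so that $r_1\ge\dots\ge r_m$. Put $\mathcal P=\{x\in[0,1]^m:\sum_jx_j=b\}$, $x^*=\mathbf 1_{Z^*}$ and $\operatorname{reg}(x)=\langle r,x^*-x\rangle/b$. The reliable raters form a fixed set $\mathcal G$ with $|\mathcal G|\ge\alpha n$. Both assumptions below come from [1].

**Assumption 1 (Independence).** When $i\in\mathcal G$ is asked about item $j$, the answer is drawn, independently of the past, from a fixed law on $[0,1]$ with mean $a_{ij}$. The same holds for the manager, with mean $r_j$. All other answers may depend arbitrarily on the instance and on everything that has happened so far.

**Assumption 2 (Monotonicity).** There are $L\ge1$ and $\varepsilon_0\ge0$ such that $r_j-r_{j'}\le L(a_{ij}-a_{ij'})+\varepsilon_0$ whenever $i\in\mathcal G$ and $r_j\ge r_{j'}$.

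Raters are *unbiased* if $a_i=r$ for all $i\in\mathcal G$. This is the basic setting of [1]. A protocol is *single-rating* if nobody, including the manager, rates an item twice.

Our protocols are sequential. They consist of *sessions*, each with one rater, and nobody sees the randomness of later sessions. The protocol of [1] collects the raters' answers in one batch, which ours do not.

### 2.2 Sketches

Consider $D$ coordinates, where a query to coordinate $j$ returns an independent $X\in[0,1]$ with mean $h_j$.

**Definition 1 (Uniform sketch).** Query $\kappa$ uniform coordinates $j_1,\dots,j_\kappa$, with or without replacement, and set $y=\frac D\kappa\sum_lX_le_{j_l}$.

**Lemma 1.** Let $\omega=D/\kappa$. Then $\mathbb Ey=h$ and $\operatorname{Cov}(y)\preceq\omega I$. Moreover, if $|\eta|\omega\|v\|_\infty\le1$, then
$$\mathbb Ee^{\eta\langle y-h,v\rangle}\le e^{\eta^2\omega\|v\|^2}.$$

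**Definition 2 (Weighted sketch).** Given $Q\succ0$, query $\kappa$ independent coordinates drawn from
$$p_j=\frac{Q_{jj}}{2\operatorname{tr}Q}+\frac1{2D},$$
and set $y=\frac1\kappa\sum_lX_le_{j_l}/p_{j_l}$.

**Lemma 2.** The weighted sketch is unbiased and satisfies
$$
\mathbb E\|y-h\|_Q^2\le\frac{2\|h\|_1}\kappa\operatorname{tr}Q,\qquad
\mathbb E\langle y-h,v\rangle^2\le\frac{2D}\kappa\|v\|^2 .
$$

For an indicator vector $h$, the first bound is exactly (3). Importance sampling of this kind is standard in randomized linear algebra [7]. Here it plays the role of the energy-aware allocation in [6].

### 2.3 `Lift`

Algorithm 1 splits each message as $y_t=\nu_t+g_t$, where $\nu_t$ is a full rating vector and $g_t$ is discarded as noise. A matrix barrier limits how much can be discarded in any direction, whatever the adversary does.

The barrier is that of Batson, Spielman and Srivastava [8]. It was used in [2] to find well-concentrated subsets of honest data.

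> **Algorithm 1: `Lift`**
>
> **Parameters:** dimension $D$, noise level $\omega$, number of sessions $T$. Set $M_0=0$.
>
> For $t=1,\dots,T$:
> 1. Compute $R_t=(8\omega(D+t)I-M_{t-1})^{-1}$ and $d_t=\operatorname{tr}(8\omega(D+t-1)I-M_{t-1})^{-1}-\operatorname{tr}R_t$. Set $Q_t=R_t+R_t^2/d_t$.
> 2. Obtain a fresh sketch $y_t$ from the next rater in cyclic order.
> 3. Form $\mathcal K_t=\{\nu\in[0,1]^D:\|y_t-\nu\|_{Q_t}\le1\}$.
> 4. If $\mathcal K_t\ne\emptyset$, choose $\nu_t\in\mathcal K_t$ and set $g_t=y_t-\nu_t$. Otherwise set $g_t=0$.
> 5. Set $M_t=M_{t-1}+g_tg_t^\top$.

We use two rules in line 4.

- The *maximin rule* takes a saddle point $(x_t,\nu_t)$ of $\max_{x\in\mathcal P}\min_{\nu\in\mathcal K_t}\langle\nu,x\rangle$.
- The *minimum-mass rule* minimizes $\|\nu\|_1$ over $\mathcal K_t$.

Both are convex programs, and we describe them as solved exactly. The eigenvalues of $Q_t$ lie in $[1/(8\omega(D+T)),1/(4\omega)]$, so inverse-polynomial accuracy suffices.

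Under the maximin rule, the manager rounds a few random $x_t$ to sets. She returns the one best aligned with a sketch of her own ratings.

**Theorem 1.** Suppose that Assumptions 1 and 2 hold, and let $k,k_0\le m$ satisfy
$$
k\ge\frac{144\,(1+m/n)}{\alpha\beta\varepsilon^2},\qquad k_0\ge\frac{C\log(2/(\alpha\varepsilon\delta))}{\beta\varepsilon^2}
$$
for a universal constant $C$. Then a polynomial-time single-rating protocol returns $Z$ with $\operatorname{reg}(Z)\le(L+2)\varepsilon+\varepsilon_0$, with probability at least $1-\delta-e^{-\alpha n/24}$.

Appendix C.1 contains the proof. The load is smaller than that of [1] by a factor of order $1/(\alpha^2\varepsilon^2)$.

## 3 Efficient Protocols with Optimal Load

### 3.1 Repeated Ratings

Raw rating vectors are dense, so Lemma 2 gains nothing on them. Repetition lets a rater test whether an item lies well above that rater's own upper quantile, and the vector of test outcomes is sparse.

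**Theorem 2 (Main result).** Suppose that Assumptions 1 and 2 hold with $\varepsilon_0=0$ and known $L$. There is a protocol, running in time $\operatorname{poly}(n,m,1/\varepsilon)$, with
$$
k=\tilde O\Big(\frac{\lceil m/n\rceil}{\alpha\varepsilon^2}\Big),\qquad k_0=\tilde O\Big(\frac1{\beta\varepsilon^2}\Big),
$$
that returns $Z$ with $\operatorname{reg}(Z)\le L\varepsilon$ with probability at least $0.99$.

The protocol, analyzed in Appendix C.2, has three phases. Vote counting first raises the density of top items to order $\alpha$. Weighted sketches of the sparse tests then produce a shortlist of $\tilde O(b)$ items. Finally, the maximin rule runs on the shortlist, where the factor $1/\beta$ is only polylogarithmic.

### 3.2 Single Ratings

Repetition can be simulated by grouping items into bundles and asking about different members of one bundle. Suitable bundles can be found inside blocks whose size does not depend on $n$.

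**Theorem 3.** Let $m=n$ and $\beta\le1/2$, and let the reliable raters be unbiased. There is a single-rating protocol with
$$
k=\tilde O\Big(\frac1{\min(\alpha,\beta)\varepsilon^2}\Big),\qquad k_0=\tilde O\Big(\frac1{\beta\varepsilon^2}\Big)
$$
that returns $Z$ with $\operatorname{reg}(Z)\le\varepsilon$ with probability at least $0.9$, provided that these budgets are at most $m$. Its running time is $\operatorname{poly}(n,1/\varepsilon)+n\,f(\alpha,\beta,\varepsilon)$.

Appendix C.3 contains the proof. Our $f$ is doubly exponential. By Theorem 5, it cannot be polynomial unless the planted clique conjecture fails.

## 4 Lower Bounds

The first bound follows the usual argument for selecting many good arms [9]. It holds with repetition and unlimited computation.

**Theorem 4.** Let $\beta\le1/20$, $b\ge100$ and $\varepsilon\le1/16$. A protocol that achieves regret at most $\varepsilon$ with probability $2/3$ on all unbiased instances satisfies
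$$\lceil\alpha n\rceil k+k_0\ge\frac m{16000\,\varepsilon^2}.$$

Thus Theorem 2 is optimal up to logarithms for $m\ge n$, unless the manager does a constant fraction of this work herself.

The planted clique conjecture (see [10] for the problem) concerns any fixed $c\in(0,1/2)$. It says that no polynomial-time algorithm distinguishes, with constant advantage, $G(N,1/2)$ from the same graph with a random clique of size $\lceil N^{1/2-c}\rceil$ added.

**Theorem 5.** Assume this conjecture and fix $c\in(0,1/2)$. No polynomial-time single-rating protocol achieves regret at most $1/8$ with probability $2/3$ on all unbiased instances with $m=n$ and $\alpha,\beta=\Theta(n^{-1/2-c})$. This holds even for $k=k_0=n$.

Taking $c$ small excludes polynomial-time single-rating protocols with load $(\alpha\beta)^{-1+c'}$, for every fixed $c'>0$. Both theorems are proved in Appendix D.

## 5 Conclusion

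With repeated ratings and $m\ge n$, a dishonest majority raises the load by only logarithmic factors over what would be needed if the reliable raters were known. This holds for efficient protocols. With single ratings there is a computational barrier, but only when the parameters shrink with $n$.

Our results leave open the extension of Theorem 3 to general monotone raters, a smaller $f$, and the dependence on $\varepsilon$ in Theorem 5.

## A Technical Statements

We use the following Chernoff bounds for sums of independent $[0,1]$ variables.

- If the mean is at least $\mu$, the sum is below $\mu/2$ with probability at most $e^{-\mu/8}$.
- If the mean is at most $\mu$, the sum reaches $2\mu$ with probability at most $e^{-\mu/3}$.

Both also hold for sampling without replacement. By stochastic domination, the first applies to successive events whose conditional probabilities have a fixed lower bound.

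**Lemma 3 (Barrier, after [8]).** For arbitrary messages, Algorithm 1 is well defined, $\operatorname{tr}Q_t\le1/(4\omega)$, and $\sum_tg_tg_t^\top\preceq8\omega(D+T)I$.

*Proof.* Let $\Phi_t=\operatorname{tr}(8\omega(D+t)I-M_t)^{-1}$. We show by induction that $M_t\prec8\omega(D+t)I$ and $\Phi_t\le\Phi_0=1/(8\omega)$.

Let $z_l>0$ be the eigenvalues of $8\omega(D+t-1)I-M_{t-1}$. Then
$$d_t=\sum_l\frac{8\omega}{z_l(z_l+8\omega)}\ge8\omega\operatorname{tr}R_t^2 .$$
Hence $\operatorname{tr}Q_t\le\Phi_{t-1}+1/(8\omega)\le1/(4\omega)$.

The constraint $g_t^\top Q_tg_t\le1$ gives $g_t^\top R_tg_t<1$, so $R_t^{-1}-g_tg_t^\top\succ0$. It also gives $g_t^\top R_t^2g_t\le d_t(1-g_t^\top R_tg_t)$. By the Sherman–Morrison formula,
$$\Phi_t=\operatorname{tr}R_t+\frac{g_t^\top R_t^2g_t}{1-g_t^\top R_tg_t}\le\operatorname{tr}R_t+d_t=\Phi_{t-1}.\qquad\square$$

**Lemma 4 (Transfer, as in [1]).** For $i\in\mathcal G$ and $x\in\mathcal P$, we have $\operatorname{reg}(x)\le L\langle a_i,x^*-x\rangle/b+\varepsilon_0$.

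*Proof.* Write $x^*-x=\sum_{j\in Z^*,\,j'\notin Z^*}w_{jj'}(e_j-e_{j'})$ with $w\ge0$ and $\sum w_{jj'}\le b$. Apply Assumption 2 to each term. $\square$

## B Sketch Statements

*Proof of Lemma 1.* Unbiasedness is immediate. Let $\phi_j=\mathbb Ee^{\eta\omega v_jX}$, where $X$ is an answer at coordinate $j$. With replacement, $\mathbb Ee^{\eta\langle y,v\rangle}=(\frac1D\sum_j\phi_j)^\kappa$. Without replacement it is at most this, by Maclaurin's inequality.

Since $e^z\le1+z+z^2$ for $|z|\le1$,
$$\Big(\frac1D\sum_j\phi_j\Big)^\kappa\le\exp\big(\eta\langle h,v\rangle+\eta^2\omega\|v\|^2\big).$$
With replacement, the variance of $\langle y,v\rangle$ is at most $\kappa\omega^2\|v\|^2/D=\omega\|v\|^2$. Expanding Maclaurin's inequality at $\eta=0$ shows that it is no larger without replacement. $\square$

*Proof of Lemma 2.* One draw $Xe_j/p_j$ has mean $h$. Since $X^2\le X$, its second-moment matrix is at most $\operatorname{diag}(h_j/p_j)$. Thus $\operatorname{Cov}(y)\preceq\kappa^{-1}\operatorname{diag}(h_j/p_j)$. Now use $Q_{jj}/p_j\le2\operatorname{tr}Q$ and $1/p_j\le2D$. $\square$

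**Lemma 5 (Trusted selection).** Suppose that at least $\alpha T/12$ of $T$ sessions produce $x_t\in\mathcal P$ with $\operatorname{reg}(x_t)\le\rho$. With $k_0=O(\log(2/(\alpha\varepsilon\delta))/(\beta\varepsilon^2))$ ratings, the manager finds $Z$ with $\operatorname{reg}(Z)\le\rho+2\varepsilon$, with probability at least $1-\delta$.

*Proof.* Choose a uniform session $t$, skipping it if $\mathcal K_t=\emptyset$. Round $x_t$ to a $b$-element set with $\mathbb E\mathbf 1_Z=x_t$ by systematic sampling [1, Algorithm 4].

Regret lies in $[0,1]$, so Markov's inequality gives $\operatorname{reg}(Z)\le\operatorname{reg}(x_t)+\varepsilon$ with probability at least $\varepsilon/2$. Among $\ell=\lceil24\log(2/\delta)/(\alpha\varepsilon)\rceil$ trials, one therefore has regret at most $\rho+\varepsilon$, except with probability $\delta/2$.

The manager then draws a uniform sketch $y_0$ of her own ratings. Lemma 1 with $\eta=\pm\varepsilon/(4\omega)$ gives
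$$\mathbb P\big[|\langle y_0-r,\mathbf 1_Z\rangle|>\varepsilon b/2\big]\le2e^{-\beta k_0\varepsilon^2/16}.$$
Take a union bound over the $\ell$ sets and return the one maximizing $\langle y_0,\mathbf 1_Z\rangle$. $\square$

## C Byzantine-robust Analysis

### C.1 Lifting and Theorem 1

**Lemma 6 (Lifting).** Fix $x\in\mathbb R^D$, and let $H$ be the number of reliable sessions. Suppose that each reliable session has a possibly random vector $h_t$ and an event $\mathcal E_t$, both determined by the end of that session. Assume that $\mathcal E_t$ has probability at least $1/3$ given all earlier sessions, and that on $\mathcal E_t$,
$$h_t\in\mathcal K_t,\qquad\langle h_t-y_t,x\rangle\le\sigma .$$
Then, with probability at least $1-e^{-H/24}$, at least $H/12$ reliable sessions satisfy both $\mathcal E_t$ and
$$\langle h_t-\nu_t,x\rangle\le\sigma+10\|x\|\sqrt{\omega(D+T)/H}. \tag{4}$$

*Proof.* With the stated probability, at least $H/6$ of the events occur. By Lemma 3,
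$$\sum_t\langle g_t,x\rangle^2\le8\omega(D+T)\|x\|^2 .$$
So at most $H/12$ sessions have $\langle g_t,x\rangle^2>96\omega(D+T)\|x\|^2/H$. For the others, use $h_t-\nu_t=(h_t-y_t)+g_t$. $\square$

*Proof of Theorem 1.* Run the maximin rule with $D=m$, $T=n$ and $\omega=m/k$, using uniform sketches without replacement. Each rater serves once.

The matrix $Q_t$ is fixed before the sketch is drawn. For a reliable rater, Lemmas 1 and 3 therefore give
$$\mathbb E\|y_t-a_t\|_{Q_t}^2\le\tfrac14,\qquad\mathbb E\langle y_t-a_t,x^*\rangle^2\le\omega b,$$
conditionally on the past. By Markov's inequality, with conditional probability at least $1/2$ we have both $a_t\in\mathcal K_t$ and $\langle a_t-y_t,x^*\rangle\le2\sqrt{\omega b}$.

Apply Lemma 6 with $h_t=a_t$ and $x=x^*$. In the sessions it provides, the saddle-point property yields
$$
\langle a_t,x_t\rangle\ge\langle\nu_t,x_t\rangle\ge\langle\nu_t,x^*\rangle\ge\langle a_t,x^*\rangle-12\sqrt{\frac{\omega b(D+T)}{\alpha T}}. \tag{5}
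$$
The last term is at most $\varepsilon b$ by the choice of $k$. Lemmas 4 and 5 finish the proof. $\square$

### C.2 Proof of Theorem 2

For a large constant $C$, set
$$\lambda=\Big\lceil C\log\frac2{\alpha\beta\varepsilon}\Big\rceil,\qquad\gamma=\frac\varepsilon\lambda,\qquad T=\lambda n\lceil m/n\rceil .$$
A *pass* consists of $T$ sessions in cyclic order. Each rater serves $\lambda\lceil m/n\rceil$ times in a pass, and at least $\max(\alpha T,\lambda)$ sessions are reliable.

Call a probability *negligible* if it is at most $\operatorname{poly}(\lambda/(\alpha\beta\varepsilon))e^{-\Omega(\lambda)}$. A *$\Delta$-estimate* is the average of $\lceil\lambda/\Delta^2\rceil$ fresh ratings of one item. By Hoeffding's inequality, a reliable estimate errs by more than $\Delta$ with probability at most $\zeta=2e^{-2\lambda}$.

Since $\varepsilon_0=0$, every reliable $a_i$ is nonincreasing in the item index.

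**Lemma 7 (Threshold).** Let $W$ be a set of items with $|W|\ge4u$, where $u\ge b$. Let $a_{(l)}$ be the $l$-th largest mean on $W$ of a reliable rater or of the manager. From $\lfloor\lambda|W|/u\rfloor$ $\Delta$-estimates, one obtains $\tau$ with
$$a_{(4u)}-\Delta\le\tau\le a_{(u)}+\Delta,$$
except with negligible probability.

*Proof.* Estimate independent uniform items of $W$, and let $\tau$ be the $2\lambda$-th largest estimate. The number of draws among the top $u$ items has mean at most $\lambda$. The number among the top $4u$ has mean at least $4\lambda-1$. Except with negligible probability, the first count is below $2\lambda$, the second is at least $2\lambda$, and all estimates are accurate. $\square$

**Lemma 8 (Cover).** Let $b\le s\le m$ and $\Delta\in[\gamma,1]$. Within the budgets of Theorem 2, one can compute a set $U(s,\Delta)$ of at most $40s$ items such that, except with negligible probability,
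$$\big|\{j:r_j\ge r_s+10L\Delta\}\setminus U(s,\Delta)\big|\le\frac{\gamma s}{4\Delta}.$$

*Proof.* If $m\le16s$, return all items. Otherwise set
$$u=4s,\qquad q=\lceil8/\alpha\rceil,\qquad\theta=\frac\gamma{1024\Delta},\qquad A=\{j:r_j\ge r_u+5L\Delta\}.$$
The set $A$ contains the target set and has at most $u$ elements. Also, $a_{ij}\ge a_{iu}+5\Delta$ for $j\in A$ and $i\in\mathcal G$.

*Step 1: vote counting.* Start with $W=[m]$. While $|W|>4qu$, make the following pass. In each session, the rater gives $\Delta$-estimates for a uniform $q$-subset of $W$, and the item with the highest estimate receives a vote. With $\mu=\alpha Tq/(2|W|)\ge4\lambda$, retain the items that have at least $\mu/2$ votes.

There are $T$ votes in total, so at most $2T/\mu\le|W|/2$ items survive. Hence there are at most $\log_2(1/\beta)$ passes.

Suppose $j\in A\cap W$ appears in a reliable session. Another item of index at most $u$ appears with probability at most $qu/|W|\le1/4$. Some estimate is inaccurate with probability at most $q\zeta\le1/4$. If neither happens, $j$ wins the vote.

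So $j$ wins each reliable session with conditional probability at least $q/(2|W|)$. It is removed in a pass with probability at most $e^{-\lambda/2}$. By Markov's inequality, the final set satisfies $|A\setminus W|\le\theta u$, except with negligible probability.

If $|W|<4u$, return $W$. Otherwise condition on this step, so that $4u\le|W|\le4qu$.

*Step 2: weighted sketches.* Make one pass of Algorithm 1 on $W$ with the minimum-mass rule and
$$\kappa=\lceil484q/\theta^2\rceil,\qquad\omega=10u/\kappa .$$
Each session first obtains the rater's threshold $\tau$ from Lemma 7. It then draws a weighted sketch for $Q_t$. A query to $j$ returns $1$ if a fresh $\Delta$-estimate exceeds $\tau+2\Delta$, and $0$ otherwise.

Consider a reliable session with a correct threshold, and let $h_t$ be the mean vector of these tests given $\tau$. Outside the top $4u$ items of $W$, its entries are at most $\zeta$. On $A\cap W$ they are at least $1-\zeta$, because $a_{(u)}\le a_{iu}$. In particular, $\|h_t\|_1\le5u$.

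For $x=\mathbf 1_{A\cap W}$, Lemmas 2 and 3 give
$$\mathbb E\|y_t-h_t\|^2_{Q_t}\le\tfrac14,\qquad\mathbb E\langle y_t-h_t,x\rangle^2\le8qu^2/\kappa .$$
Lemma 6 therefore applies with $\sigma=2u\sqrt{8q/\kappa}$, where $\mathcal E_t$ includes correctness of the threshold. Since $(D+T)/H\le2/\alpha\le q/4$, the right side of (4) is at most $22u\sqrt{q/\kappa}\le\theta u$.

Extend $\nu_t$ by zero outside $W$. Except with negligible probability, at least $\alpha T/12$ sessions satisfy
$$\|\nu_t\|_1\le\|h_t\|_1\le5u,\qquad\sum_{j\in A}(1-\nu_{t,j})\le\theta u+\zeta u+\theta u\le3\theta u. \tag{6}$$

*Step 3: the trusted reference.* Draw $\lceil\lambda/\alpha\rceil$ random sessions and keep those of their vectors that have mass at most $5u$. One of them satisfies (6), except with negligible probability.

The manager applies Lemma 7 to $[m]$ with rank $s$, obtaining $r_u-\Delta\le\tau_0\le r_s+\Delta$. Her test accepts an item if its $\Delta$-estimate exceeds $\tau_0+7L\Delta$. Let $w_j$ be the acceptance probability. Then $w_j\le\zeta$ outside $A$, and $w_j\ge1/2$ on the target set.

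Define $F(\nu)=\langle w,\mathbf 1-\nu\rangle$. A vector satisfying (6) has $F(\nu)\le3\theta u+m\zeta\le4\theta u$.

The manager tests $\lceil\lambda m/(\theta u)\rceil$ uniform items. She picks the candidate minimizing the sum of $1-\nu_j$ over the accepted draws. By the two Chernoff bounds and a union bound, the winner has $F(\nu)\le16\theta u$, except with negligible probability.

Return $U=\{j:\nu_j\ge1/2\}$, which has at most $10u=40s$ elements. Each missed target item contributes at least $1/4$ to $F(\nu)$. So at most $64\theta u=\gamma s/(4\Delta)$ target items are missed.

*Cost.* A session uses $O(q\lambda+q/\theta^2)$ estimates, which is $\tilde O(1/(\alpha\gamma^2))$ ratings. The manager uses $O(\lambda/(\beta\theta))$ estimates, which is $\tilde O(1/(\beta\gamma^2))$ ratings. $\square$

*Proof of Theorem 2.* If $m\le4b$, take the shortlist $S=[m]$. Otherwise let $s_l=2^l\cdot4b$ for $0\le l\le J$, where $J$ is maximal with $s_J\le m$. Put $U_l=U(s_{l+1},\gamma)$ for $l<J$, and $U_J=[m]$. Let $S$ be the union of

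- the sets $U(4b,\Delta)$ for $\Delta=\gamma,2\gamma,4\gamma,\ldots\le1$, and
- for each $l$, a uniform subset of $U_l$ of size $\min(|U_l|,\lambda b)$.

This takes $O(\lambda)$ calls to Lemma 8, and $|S|=O(\lambda^2b)$.

*The shortlist has enough substitutes.* Let $l<J$ be the first index with $r_{s_l}\ge r_{s_{l+1}}+10L\gamma$, or let $l=J$ if there is none. Then $r_{s_l}\ge r_{4b}-10L\gamma J$.

The set $U_l$ contains at least $s_l/2\ge2b$ of the top $s_l$ items, and $|U_l|\le80s_l$. Except with negligible probability, $S$ therefore contains $b$ items of quality at least $r_{4b}-10L\gamma J$.

*The shortlist has a near-optimal subset.* Replace each item of $Z^*\setminus S$ by a distinct substitute outside $Z^*\cap S$. For each dyadic $\Delta$, at most $\gamma b/\Delta$ missing items have $r_j-r_{4b}\in[10L\Delta,20L\Delta)$. The total loss is thus at most
$$10L\gamma(J+1)b+\sum_\Delta20L\Delta\cdot\frac{\gamma b}\Delta=O(L\varepsilon b).$$

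*Final selection.* Make one pass of the maximin rule on $S$. Use uniform sketches with replacement, with $\kappa=\lceil288|S|/(\alpha b\varepsilon^2)\rceil$ and $\omega=|S|/\kappa$. The derivation of (5) is unchanged, and its error term is at most $\varepsilon b$.

Lemmas 4 and 5, with $\delta=10^{-3}$, give regret $O(L\varepsilon)$ relative to the best $b$ items of $S$, and hence relative to $Z^*$. For large $C$, the total failure probability is at most $0.01$. Rescaling $\varepsilon$ by a constant completes the proof. $\square$

### C.3 Proof of Theorem 3

Inside a block we can afford an exponential-time procedure. It is a form of the specialists approach in [5].

**Lemma 9 (Short lists).** Consider an unbiased instance with $m=n$, and suppose
$$\frac8{\varepsilon^2}\Big(\frac{\log(e/\beta)}\alpha+\frac{\log(2e/\alpha)}\beta\Big)\le k\le m .$$
In time $2^{O(m)}$, a single-rating protocol lists $\lceil2\alpha^{-1}\log(1/\varepsilon)\rceil$ sets whose minimum regret has expectation at most $3\varepsilon$. The manager rates nothing.

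*Proof.* Rater $t$ supplies a uniform sketch $y_t$ without replacement. Let $\omega=m/k$ and $\eta=\varepsilon/(4\omega)$. Starting from the uniform law $\pi_1$ on $b$-subsets, define
$$\tilde\pi_t(Z)\propto\pi_t(Z)e^{\eta\langle y_t,\mathbf 1_Z\rangle},\qquad\pi_{t+1}=(1-\tfrac\alpha2)\pi_t+\tfrac\alpha2\tilde\pi_t .$$
Let $\rho_t=\mathbb E_{\tilde\pi_t}\operatorname{reg}(Z)$. Direct substitution gives
$$\log\frac{\tilde\pi_t(Z^*)}{\pi_t(Z^*)}=\log\mathbb E_{\tilde\pi_t}e^{\eta b\operatorname{reg}(Z)}-\log\mathbb E_{\pi_t}e^{\eta\langle y_t-r,\mathbf 1_Z-x^*\rangle}.$$
For reliable $t$, Jensen's inequality and Lemma 1 bound its expectation from below by $\eta b\,\mathbb E\rho_t-2\eta^2\omega b$.

Use $\pi_{t+1}\ge\frac\alpha2\tilde\pi_t$ in reliable sessions and $\pi_{t+1}\ge e^{-\alpha}\pi_t$ in the others. Since $\pi_1(Z^*)\ge(\beta/e)^b$ and $\pi_{n+1}(Z^*)\le1$, the average $\bar\rho$ of $\rho_t$ over $\mathcal G$ satisfies
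$$\mathbb E\bar\rho\le\frac{(\beta/\alpha)\log(e/\beta)+\log(2e/\alpha)}{\eta b}+2\eta\omega\le\varepsilon .$$

Draw each listed set from $\tilde\pi_t$, for an independent uniform $t$. It has regret at most $2\bar\rho$ with probability at least $\alpha/2$. All draws fail with probability at most $\varepsilon$. $\square$

*Proof of Theorem 3.* Let $\bar k$ bound everyone's combined work in Lemma 9 and Theorem 2, with parameters $\alpha/2,\beta/2,\varepsilon$. Let $\ell$ be the corresponding list size, and put $B=1000\bar k^2$. Let $m_0$ be the least multiple of $B$ with
$$m_0\ge\frac{2^\ell B}{\varepsilon\beta}+\frac4{\varepsilon^2\beta}+\frac8\alpha\log\frac1\varepsilon .$$
These numbers depend only on $\alpha,\beta,\varepsilon$.

If $m<m_0/(\varepsilon\beta)$, apply Lemma 9 to the whole instance and let the manager choose from the list as in Lemma 5. Markov's inequality then gives regret $O(\varepsilon)$ with probability $0.9$. Otherwise proceed as follows.

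*Blocks.* Randomly divide the items into blocks of size $m_0$, discarding fewer than $m_0\le\varepsilon b$ of them. Assign disjoint random groups of $m_0$ raters to the blocks. A group has reliable fraction below $\alpha/2$ with probability at most $\varepsilon$. In each block, run Lemma 9 with target size $\lfloor\beta m_0\rfloor$.

The number of items of $Z^*$ in a block exceeds the target size by at most $\sqrt{\beta m_0}+1\le\varepsilon\beta m_0$ in expectation. Hence the union of the best listed sets loses $O(\varepsilon b)$ in expected total quality relative to $Z^*$. By Markov's inequality, the loss is $O(\varepsilon b)$ with probability $0.95$.

*Bundles.* Split each block into at most $2^\ell$ cells according to membership in the listed sets. Cut each cell into bundles of $B$ items, and bundle the leftovers arbitrarily.

Every listed set is a union of bundles, apart from at most $2^\ell B\le\varepsilon\beta m_0$ items. So the best $\lfloor b/B\rfloor$ bundles also lose only $O(\varepsilon b)$.

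*Simulating repetition.* Run Theorem 2 with the bundles as items and target size $\lfloor b/B\rfloor$. To query a person about a bundle, choose a uniform member that this person has not yet rated. Convert the rating $X$ into a bit with mean $1/4+X/2$.

Let $\mu\in[1/4,3/4]$ be $1/4$ plus half the bundle's average quality. At most $\bar k$ members are excluded. For a reliable person, the bit's conditional mean $\mu'$ therefore satisfies $|\mu'-\mu|\le\bar k/(2B)$. Consequently,
$$\mu'=(1-\vartheta)\mu+\vartheta\mu''\quad\text{with }\vartheta=2\bar k/B\text{ and some }\mu''\in[0,1].$$

In the analysis, generate the bit by first tossing a coin that fails with probability $\vartheta$. Use mean $\mu''$ if it fails and mean $\mu$ otherwise. Then generate the item and its rating from their conditional law given the bit and the past.

The coins have a fixed bias, so they can all be tossed in advance. Conditional on them, every reliable person with no failed coin is an unbiased rater of bundles and satisfies Assumption 1 exactly.

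A person has a failed coin with probability at most $\bar k\vartheta=0.002$. With probability at least $0.99$, the manager and at least half of $\mathcal G$ have none. Theorem 2 then applies with reliable fraction $\alpha/2$.

Pad the union of the selected bundles to $b$ items. Its regret is $O(\varepsilon)$ with probability at least $0.9$, and we rescale $\varepsilon$. The blocks take time $n2^{O(m_0)}$, and the rest is polynomial. $\square$

## D Proofs of the Lower Bounds

*Proof of Theorem 4.* Let $Y$ contain each item independently with probability $\beta$. Set $\Delta=4\varepsilon$ and $r=\frac12\mathbf 1+\Delta\mathbf 1_Y$. The manager and $\lceil\alpha n\rceil$ raters give Bernoulli ratings, and everyone else answers $0$.

There are at most $N=\lceil\alpha n\rceil k+k_0$ informative queries. Let $N_j$ count those about item $j$. Let $P_j^0$ and $P_j^1$ be the laws of the transcript given $j\notin Y$ and $j\in Y$.

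The chain rule gives $\mathrm{KL}(P_j^0\|P_j^1)\le4\Delta^2\mathbb E_j^0N_j$. Moreover,
$$\sum_j\mathbb E_j^0N_j\le\frac N{1-\beta},\qquad\sum_jP_j^0(j\in Z)\le\frac b{1-\beta}.$$
By the Pinsker and Cauchy–Schwarz inequalities,
$$\mathbb E|Z\cap Y|=\beta\sum_jP_j^1(j\in Z)\le b\Big(\frac\beta{1-\beta}+\sqrt{\frac{2\Delta^2N}{(1-\beta)m}}\Big).$$
If $N<m/(16000\varepsilon^2)$, this is below $b/10$. Then $|Z\cap Y|\ge b/2$ has probability at most $1/5$.

On the other hand, $|Y|\ge3b/4$ with probability at least $1-e^{-b/32}\ge0.95$. On that event, regret at most $\varepsilon$ forces $|Z\cap Y|\ge b/2$. The success probability is therefore at most $1/4$. $\square$

*Proof of Theorem 5.* Suppose such a protocol exists. Take a graph on $2n$ vertices and let $K=\lceil(2n)^{1/2-c}\rceil$. Call half of the vertices raters and the other half items. Ratings are edge indicators.

For every rater vertex $v$ and every integer $b\in[K/3,2K/3]$, run the protocol with $\alpha=K/(4n)$. The edges of $v$ supply the manager's ratings, and a dummy who always answers $0$ takes the place of $v$ among the raters. Accept if, for some output $Z$, at least $K/3$ rater vertices are each adjacent to at least three quarters of $Z$.

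Suppose a clique is planted. With probability $1-o(1)$, each half holds between $K/3$ and $2K/3$ of its vertices. Consider a run in which $v$ is a clique vertex and $b$ is the number of clique items.

No edge is queried twice in this run. It is therefore an unbiased instance with quality $1$ on clique items and $1/2$ elsewhere. Regret at most $1/8$ means that at least three quarters of $Z$ lies in the clique. So we accept with probability at least $2/3-o(1)$.

Suppose no clique is planted. A fixed $Z$ and a fixed set of $\lceil K/3\rceil$ raters pass the test with probability at most $e^{-K^2/72}$, by Hoeffding's inequality. There are $n^{O(K)}$ such pairs, so we accept with probability $o(1)$. This contradicts the conjecture. $\square$
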